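# Learning Deterministically Recognizable Tree Series without Observation Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drewes and Vogler proved that the minimal deterministic all accepting weighted tree automaton of a tree series over a commutative group can be learned in polynomial time from coefficient and equivalence queries. We give a short, self-contained proof, including the uniqueness of the automaton and the time bound. The learner keeps one counter per transition. Each counterexample raises one counter by 1 and is then forgotten. Neither an observation table nor a Myhill-Nerode construction is needed.

## 1 Introduction

In this paper, we give a simpler proof of the main result of Drewes and Vogler [DV06, Theorems 5.4 and 5.5]. It concerns a tree series $U$ over a commutative group that is recognized by a deterministic bottom-up weighted tree automaton whose states are all accepting (an aa-wta). The result says that the unique minimal aa-wta $(Q,\delta,\lambda)$ of $U$ can be learned from coefficient and equivalence queries in time
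$$O\big(r\cdot|Q|^2\cdot|\delta|\cdot(|Q|+m)\big).$$
Here $|\delta|$ is the number of transitions, $r\ge1$ bounds the ranks of the symbols, and $m$ bounds the sizes of the counterexamples. We prove it in the same model, with the bound $O(|Q|^2\cdot|\delta|\cdot m)$.

The learning model is due to Angluin [Ang87]. Her algorithm was carried over to tree languages by Sakakibara [Sak90] and by Drewes and Högberg [DH07], and then to tree series in [DV06]. Maletti [Mal07] removed the restriction to all accepting automata; we do not treat this extension. Drewes, Högberg, and Maletti [DHM11] based the correctness proof on an abstract data type, which can be realized by observation tables or observation trees. See [Dre09] for a survey and [PKS+24] for a recent treatment of weighted string automata.

All these learners store contexts that separate states, and must keep the automaton in agreement with them. The proof in [DV06] first constructs the minimal automaton as the quotient by a Myhill-Nerode congruence, following [Bor03]. It then approximates this congruence by observation tables, which are completed after every counterexample. For the running time it appeals to the analysis in [DH07].

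These steps can be omitted. We number the states $1,2,\dots$ and regard the target of a transition as a counter, with $0$ meaning that the transition is absent. A counterexample exposes one counter whose value is wrong, and we add $1$ to it. If the new value is not yet a state, we create that state. The invariant is that every value a counter has left behind is wrong. In particular, a state is created only when it differs from all earlier ones. This gives termination, minimality, and uniqueness.

Several ingredients are known. The transition weights and the search through a counterexample are taken from [DV06]; we prove what we need about them. The search is a form of Shapiro's contradiction backtracking [Sha83] (see also [RS93, DH07]). To our knowledge, moving a refuted transition on to the next state goes back to Ishizaka's inference algorithm for regular string languages [Ish88]. Reasoning from established inequalities between states is also the theme of [VGRW22]. Our contribution is to show that this one update suffices for the whole theorem of [DV06].

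The simplification has a price: the learner may use $|Q|\cdot|\delta|$ counterexamples, where that of [DV06] uses at most $|Q|+|\delta|$. However, our lemmata also apply to the original learner. We obtain its correctness, its number of counterexamples, and its time bound as a corollary.

Sections 2 and 3 fix the terminology and prove the one lemma about automata that we need. Section 4 describes the learner, and Section 5 analyses it.

## 2 Preliminaries

### 2.1 Trees

Let $\Sigma$ be a finite ranked alphabet, $\Sigma^{(k)}$ its set of symbols of rank $k$, and $T_\Sigma$ the set of trees over $\Sigma$. The size of a tree is its number of nodes. For $S\subseteq T_\Sigma$, put
$$\Sigma(S)=\{f[t_1,\dots,t_k]\mid k\ge0,\ f\in\Sigma^{(k)},\ t_1,\dots,t_k\in S\}.$$
A *context* is a tree in which exactly one leaf carries an additional symbol $\square$. We write $C_\Sigma$ for the set of contexts, and $c[\![u]\!]$ for the result of substituting the tree $u$ for $\square$ in $c$.

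### 2.2 Weights

Throughout, $G$ is a commutative group, written multiplicatively, with an absorbing element $0$ adjoined. Thus, products of nonzero elements are nonzero, and $x/y$ is defined for $y\ne0$. We assume that elements of $G$ can be multiplied, inverted, and compared effectively.

## 3 Formal tree series and weighted tree automata

### 3.1 Formal tree series

A *tree series* is a mapping $V\colon T_\Sigma\to G$. Its value at $t$ is written $(V,t)$, and $\mathit{supp}(V)=\{t\mid (V,t)\ne0\}$. The *residual* of a tree $u\in\mathit{supp}(V)$ is the mapping
$$V_u\colon C_\Sigma\to G,\qquad V_u(c)=(V,c[\![u]\!])\,/\,(V,u).$$

### 3.2 Weighted tree automata

An *aa-wta* $A=(Q,\delta,\lambda)$ consists of a finite set $Q$ of states and two mappings with a common domain. This domain is a set of tuples $(f,q_1,\dots,q_k)\in\Sigma^{(k)}\times Q^k$, $k\ge0$, called *transitions*; their number is $|\delta|$. The mapping $\delta$ gives each transition a *target* in $Q$, and $\lambda$ gives it a *weight* in $G\setminus\{0\}$. For $t=f[t_1,\dots,t_k]$, define inductively
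$$\delta(t)=\delta(f,\delta(t_1),\dots,\delta(t_k)),\qquad 
\lambda(t)=\lambda(f,\delta(t_1),\dots,\delta(t_k))\prod_{j=1}^k\lambda(t_j).$$
Both values are undefined if the transition required at some node is missing. The automaton *recognizes* the series that maps $t$ to $\lambda(t)$ if this is defined, and to $0$ otherwise. It is *minimal* if no aa-wta with fewer states recognizes the same series.

**Lemma 3.1** (cf. Observation 3.1 and Lemma 3.6 of [DV06]) Let $A=(Q,\delta,\lambda)$ recognize $V$.

1. A tree $t$ is in $\mathit{supp}(V)$ if and only if $\delta(t)$ is defined. Hence $\mathit{supp}(V)$ is closed under taking subtrees.
2. If $u,v\in\mathit{supp}(V)$ and $\delta(u)=\delta(v)$, then $V_u=V_v$.

*Proof.* Statement (1) holds because all weights are nonzero. For (2), consider the evaluation of $c[\![u]\!]$ at the nodes outside $u$. The transitions required there depend only on $c$ and $\delta(u)$. If one is missing, then $V_u(c)=0$. Otherwise, by commutativity, $V_u(c)$ is the product of their weights. □

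## 4 Learning

### 4.1 The learning model

From now on, $U$ is a tree series recognized by some aa-wta. The learner knows $\Sigma$ and $G$, and may put two kinds of queries to a teacher.

(a) **Coefficient queries:** the learner submits a tree $t$ and receives $(U,t)$.

(b) **Equivalence queries:** the learner submits an aa-wta, recognizing $V$, say. The teacher either confirms that $V=U$ or supplies a *counterexample*, that is, a tree $t$ with $(V,t)\ne(U,t)$.

A value $U_u(c)$ can be computed with two coefficient queries.

### 4.2 Configurations

The learner represents state $i$ by a tree $s_i$, and the transition $(f,i_1,\dots,i_k)$ by the tree $f[s_{i_1},\dots,s_{i_k}]$.

**Definition 4.1** A *configuration* $K$ consists of a numbered set of trees $S=\{s_1,\dots,s_n\}$ with $S\subseteq\Sigma(S)$, and a *counter* $p(e)\in\{0,\dots,n\}$ for each $e\in\Sigma(S)$. With $R=\{e\in\Sigma(S)\mid p(e)>0\}$, we require that

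(K1) $p(s_i)=i$ for $1\le i\le n$, and

(K2) every $e\in R$ lies in $\mathit{supp}(U)$ and satisfies $U_e\ne U_{s_i}$ for $1\le i<p(e)$.

In particular, $S\subseteq R\subseteq\mathit{supp}(U)$. The learner stores no witnesses for the inequalities in (K2).

### 4.3 Synthesizing an aa-wta

A configuration $K$ describes an aa-wta $A_K=(\{1,\dots,n\},\delta_K,\lambda_K)$. It has one transition for each $e=f[s_{i_1},\dots,s_{i_k}]\in R$, with
$$\delta_K(f,i_1,\dots,i_k)=p(e),\qquad \lambda_K(f,i_1,\dots,i_k)=(U,e)\Big/\prod_{j=1}^k(U,s_{i_j}).$$

**Lemma 4.2** (cf. Lemma 4.5 of [DV06]) For every $e\in R$, we have $\delta_K(e)=p(e)$ and $\lambda_K(e)=(U,e)$.

*Proof.* We use induction on $e=f[s_{i_1},\dots,s_{i_k}]$. The trees $s_{i_j}$ lie in $R$, so $\delta_K(s_{i_j})=p(s_{i_j})=i_j$ and $\lambda_K(s_{i_j})=(U,s_{i_j})$. Hence the transition displayed above is used at the root of $e$, and its denominator cancels. □

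### 4.4 The learning algorithm

The learner is the following program.

```
n := 0;  all counters are 0
while the teacher answers A_K with a counterexample t do
    e := LOCATE(t)
    p(e) := p(e) + 1
    if p(e) > n then (n := n + 1;  s_n := e)
return A_K

function LOCATE(t)
    for each node of the given tree, children before parents, do
        write the current tree as t = c[[e]], with e rooted at this node
        if p(e) = 0 then return e
        s := s_{p(e)}
        if U_e(c) ≠ U_s(c) then return e
        t := c[[s]]
```

When $S$ grows, the new elements of $\Sigma(S)$ have counter $0$. When LOCATE reaches a node, the subtrees at its children have already been replaced by elements of $S$. Thus $e\in\Sigma(S)$, and $p(e)$ is defined.

**Example 4.3** We use a multiplicative version of Example 3.3 of [DV06]. Let $\Sigma=\{f^{(2)},a^{(0)},b^{(0)}\}$, $G=\mathbb Q$, and $(U,t)=2^\ell$, where $\ell$ is the number of nodes of $t$ whose subtree contains no $b$. A run may begin as follows.

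| Counterexample | Finding of LOCATE | Update |
|---|---|---|
| $a$ | counter is $0$ | $p(a)=1$, $s_1=a$ |
| $b$ | counter is $0$ | $p(b)=1$ |
| $f[a,a]$ | counter is $0$ | $p(f[a,a])=1$ |
| $f[a,b]$ | $U_b(c)=2\ne4=U_a(c)$ for $c=f[a,\square]$ | $p(b)=2$, $s_2=b$ |

Next, for each $e\in\{f[a,b],f[b,a],f[b,b]\}$, the counterexample $e$ raises $p(e)$ to $1$, and the counterexample $f[a,e]$ raises it to $2$. The resulting automaton has two states and recognizes $U$. □

## 5 Correctness and complexity

We first show that the learner raises a counter only if its value is wrong.

**Lemma 5.1** Let $K$ be a configuration and $t$ a counterexample to $A_K$. Then LOCATE$(t)$ returns a tree $e\in\mathit{supp}(U)\setminus S$, and the subsequent update yields a configuration.

*Proof.* Let $A_K$ recognize $V$. For $u\in R$, Lemma 4.2 gives $(V,u)=(U,u)\ne0$. Hence $c[\![u]\!]$ is a counterexample if and only if $V_u(c)\ne U_u(c)$.

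Suppose that LOCATE replaces a counterexample $c[\![e]\!]$ by $c[\![s]\!]$. Then $e,s\in R$ and $\delta_K(e)=p(e)=\delta_K(s)$. Lemma 3.1(2) and the test preceding the replacement give
$$V_s(c)=V_e(c)\ne U_e(c)=U_s(c).$$
So the current tree always remains a counterexample. A replacement at the root would produce an element of $S$, which is not a counterexample. Therefore LOCATE returns some $e\in\Sigma(S)$, in one of two ways.

- If $p(e)=0$, then $A_K$ lacks the transition required at the root of $e$, because $\delta_K(s_i)=i$ for all $i$. Thus $(V,c[\![e]\!])=0\ne(U,c[\![e]\!])$, and $e\in\mathit{supp}(U)$ by Lemma 3.1(1).
- If $p(e)>0$, then $e\in R\subseteq\mathit{supp}(U)$, and the test has shown that $U_e\ne U_{s_{p(e)}}$.

In both cases, raising $p(e)$ preserves (K2). By (K1), neither case can occur for $e\in S$, so the counters of $s_1,\dots,s_n$ are unchanged. If $p(e)$ becomes $n+1$, then the new tree $s_{n+1}=e$ lies in $\Sigma(S)$ and satisfies (K1). □

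Next, we compare a configuration with an arbitrary automaton for $U$.

**Lemma 5.2** Let $K$ be a configuration, and let $A=(Q,\delta,\lambda)$ recognize $U$. Then $n\le|Q|$ and $|R|\le|\delta|$. If $n=|Q|$, then $A$ is determined by $U$ and $S$ up to renaming of states.

*Proof.* By (K1) and (K2), the residuals $U_{s_1},\dots,U_{s_n}$ are pairwise distinct. By Lemma 3.1, the states $\delta(s_1),\dots,\delta(s_n)$ are defined and pairwise distinct. Hence $n\le|Q|$, and we may rename the states so that $\delta(s_i)=i$.

Let $e=f[s_{i_1},\dots,s_{i_k}]\in\Sigma(S)$. By Lemma 3.1(1), $(f,i_1,\dots,i_k)$ is a transition of $A$ if and only if $e\in\mathit{supp}(U)$. This gives $|R|\le|\delta|$. If the transition exists, its weight must be $(U,e)/\prod_j(U,s_{i_j})$. By Lemma 3.1(2), a target in $\{1,\dots,n\}$ can only be the unique $i$ with $U_{s_i}=U_e$. For $n=|Q|$, this describes all of $A$. □

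**Theorem 5.3** The minimal aa-wta $(Q,\delta,\lambda)$ recognizing $U$ is unique up to renaming of states. The learner returns it after at most $|Q|\cdot|\delta|$ counterexamples.

*Proof.* Let $A=(Q,\delta,\lambda)$ be any minimal aa-wta recognizing $U$. The learner starts with a configuration, and by Lemma 5.1 it always has one. Each counterexample increases $\sum_{e\in R}p(e)$ by $1$. By Lemma 5.2, this sum is at most $n\cdot|R|\le|Q|\cdot|\delta|$. So the learner stops within the stated bound, and its output $A_K$ recognizes $U$. Since $n\le|Q|$ and $A$ is minimal, we have $n=|Q|$. The last statement of Lemma 5.2 now applies to both $A$ and $A_K$, so they are equal up to renaming. □

We measure time as in [DV06]. The machine is a random-access machine, an element of $G$ occupies one register, operations on $G$ take constant time, and the work of the teacher is not counted. The trees in $S$ share their subtrees, and the automaton is updated in place. Accordingly, a query is posed by handing over a pointer. (The bound of [DV06] also presupposes this, since copying all submitted automata would take $\Omega(|\delta|^2)$ steps.)

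**Theorem 5.4** Let $(Q,\delta,\lambda)$ be the minimal aa-wta recognizing $U$, and let $m$ bound the sizes of the counterexamples. Then the learner runs in time $O(|Q|^2\cdot|\delta|\cdot m)$.

*Proof.* For each $e=f[s_{i_1},\dots,s_{i_k}]\in R$, keep a record containing $f,i_1,\dots,i_k$, the counter, and the transition weight. An array leads from $i$ to the record of $s_i$. These records represent both $A_K$ and the trees in $R$. Index them by a trie on the keys $f\,i_1\cdots i_k$. Its first level is addressed directly by $f$, and each further node keeps its at most $n$ successors in a list. Absent keys have counter $0$. A lookup or insertion takes time $O(1+k|Q|)$.

At a node of rank $k$, LOCATE performs one lookup, redirects at most one pointer to turn $c[\![e]\!]$ into $c[\![s]\!]$, and asks at most four coefficient queries. The ranks of the nodes of a counterexample sum to less than $m$, so a call takes time $O(|Q|\cdot m)$. The update changes one counter and creates at most one record, whose weight requires $k+1\le m$ coefficient queries. Thus each counterexample costs $O(|Q|\cdot m)$, and Theorem 5.3 gives the bound. □

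This completes the proof of the main result. We close by showing that the same lemmata cover the particular learner of [DV06].

That learner maintains $S$, $R$, and a set $C$ of contexts, all initially empty. Write $u\sim_C v$ if $U_u$ and $U_v$ agree on $C$, and number $S$ in order of insertion. The learner submits $A_K$, where $p(e)$, for $e\in R$, is the index $i$ with $e\sim_C s_i$. It searches a counterexample as LOCATE does, stopping at some $c[\![e]\!]$. (It skips subtrees in $S$, where LOCATE changes nothing, and divides by $\lambda_K(u)$ instead of $(U,u)$, which is the same by Lemma 4.2.) If $e\notin R$, it adds $e$ to $R$. Otherwise, it adds $e$ to $S$ and $c$ to $C$. Finally, it goes through $R$ and adds to $S$ each tree that is $\sim_C$-equivalent to no current member of $S$.

**Corollary 5.5** The learner of [DV06] returns the minimal aa-wta $(Q,\delta,\lambda)$ of $U$ after at most $|Q|+|\delta|$ counterexamples. It can be implemented to run in time $O(|Q|\cdot|\delta|\cdot(|Q|+m))$.

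*Proof.* We claim that, at every equivalence query, $S\subseteq R\subseteq\Sigma(S)\cap\mathit{supp}(U)$ and each tree in $R$ is $\sim_C$-equivalent to exactly one member of $S$. This implies (K1) and (K2). The claim holds initially. If it holds before a round, then Lemma 5.1 gives $e\in\mathit{supp}(U)\setminus S$. If moreover $e\in R$, then $c$ separates $e$ from $s_{p(e)}$, and $C$ already separates it from every other member of $S$. So the members of $S$ stay pairwise inequivalent, and the final pass through $R$ restores the claim.

Each counterexample enlarges $S$ or $R$. By Lemma 5.2, there are at most $|Q|+|\delta|$ counterexamples, and the output is minimal.

As $S\subseteq R$ holds at the end, $|Q|\le|\delta|$. By the proof of Theorem 5.4, all searches and insertions therefore cost $O(|Q|\cdot|\delta|\cdot m)$. To maintain $p$ and carry out the final pass, compare a new tree $e\in R$ with $s_1,s_2,\dots$ until an equivalent tree is found, and add $e$ to $S$ if there is none. Whenever $C$ grows, resume this scan for each $e\in R$ at the current index $p(e)$. Since $|C|\le|S|\le|Q|$, each $e$ is scanned with at most $|Q|$ unsuccessful and $|Q|+1$ successful comparisons in total. If each context is stored with a pointer to its leaf $\square$, a comparison costs $O(|Q|)$. The scans thus add $O(|Q|^2\cdot|\delta|)$. □
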